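# Multinomial Logit Bandits with Knapsacks: Optimal Regret Independent of the Number of Products

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multinomial logit (MNL) bandit with knapsacks, a seller offers assortments of $N$ products to $T$ customers with unknown preferences, and sales draw on $d$ resources with budget $B$ each. Without resources, the optimal regret for unrestricted assortments does not depend on $N$. With resources, existing bounds grow polynomially in $N$, and it has been open whether this is necessary. We show that it is not. A threshold policy that estimates no preference weight has regret $O\big(\sqrt{\mathrm{OPT}}+\mathrm{OPT}\sqrt{\log(d+1)/B}\big)$ for every $N$ and all weights, where $\mathrm{OPT}$ is the value of the fluid relaxation. We prove a matching lower bound for $\mathrm{OPT}\le B\le T/16$, which holds even against the best online policy that knows the weights. In particular, when budgets are a small constant fraction of the horizon, the minimax regret is $\Theta\big(\min\{T,\sqrt{T\log(d+1)}\}\big)$. We also derive rates for product-specific inventories, concave objectives and display constraints.

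## 1. Introduction

Assortment selection is a standard model of learning from choices. A seller shows a set of products, a customer buys at most one of them, and the seller must learn the customers' preferences while collecting revenue. Under the MNL model each product has its own unknown weight, so one expects the cost of learning to grow with the number of products. It does when the display size is limited (Agrawal et al., 2019; Chen & Wang, 2018). When any assortment may be offered, however, Chen et al. (2018) showed that the regret is $\Theta(\sqrt T)$ for every $N$.

In many applications, sales consume seats, rooms or stock. The optimal policy then mixes several assortments, and it is no longer described by one revenue threshold. Existing algorithms estimate the $N$ weights and optimize against the estimates. Successive papers have reduced the resulting power of $N$ (Table 1). To our knowledge, no algorithm has removed it for unrestricted assortments, and no lower bound has justified it.

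**Table 1.** Regret when $B$ is a small constant fraction of $T$ and $\log(d+1)\le T$. The notation $\tilde O$ hides logarithms. Earlier work also treats restricted families of assortments, which we consider in Section 6.3.

| Resources | Regret | Reference |
|---|---|---|
| None | $\Theta(\sqrt T)$ | Chen et al. (2018) |
| General | $\tilde O(N^{7/2}\sqrt T)$ | Cheung & Simchi-Levi (2017) |
| General | $\tilde O(N^{3/2}\sqrt T)$ | Sankararaman & Slivkins (2021) |
| One per product | $\tilde O(N+\sqrt{NT})$ | Aznag et al. (2021) |
| General | $\Theta(\sqrt{T\log(d+1)})$ | Corollary 5.1 |
| One per product | $O(\sqrt T)$ | Corollary 6.1 |

In this paper we settle the question by combining two facts. The first is structural. Given any resource prices and any attainable revenue target, a threshold rule that does not involve the weights earns revenue at the target rate. The second is statistical. The largest attainable target can be tracked from the seller's own revenue, at a cost of $O(\sqrt{\mathrm{OPT}})$. This holds although the prices change in every round, and although the rule has no guarantee when the target is too high.

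The resulting algorithm maintains $O(d)$ numbers and solves no linear program. Its regret bound contains neither $N$, nor a bound on the weights, nor a factor of $\log T$. We also show that the remaining factor $\sqrt{\log d}$ is an unavoidable cost of not knowing the weights.

Section 2 defines the problem and reviews earlier work. Section 3 gives the threshold rule, Section 4 the algorithm, and Section 5 the upper and lower bounds. Section 6 treats three specific models, and Section 7 concludes. Longer proofs are in the appendix.

## 2. Problem Setup and Preliminaries

Product $j\in[N]$ has a known revenue $r_j\in[0,1]$ and a known consumption vector $a_j\in[0,1]^d$, where $d\ge1$. The index $0$ denotes no purchase, with $r_0=0$ and $a_0=0$. In round $t=1,\dots,T$, the seller offers $S_t\subseteq[N]$ and observes a choice $J_t\in S_t\cup\{0\}$.

**Assumption 1 (MNL choices).** There are unknown weights $v_1,\dots,v_N\ge0$, with $v_0=1$, such that given the past and $S_t=S$,
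$$
\mathbb P(J_t=j)=\frac{v_j}{1+v(S)}\quad\text{for }j\in S\cup\{0\},\qquad v(S)=\sum_{j\in S}v_j .
$$

Every resource has budget $B$, where $1\le B\le T$, and we write $\rho=B/T$. Unequal budgets reduce to this case by rescaling, with $B$ the smallest one. A product may be offered only if its sale would violate no budget. The total revenue is $\mathrm{Rev}=\sum_t r_{J_t}$.

We write $\mathbb E_S$ for expectation over one choice $J$ from $S$, and $\mathbb E_\pi$ when $S$ is first drawn from a distribution $\pi$.

**Definition 2.1 (Benchmarks).** Let $\mathrm{DP}$ be the largest expected revenue of a policy that knows $v$, and let
$$
\mathrm{OPT}=\max_\pi\big\{T\,\mathbb E_\pi r_J:\ \mathbb E_\pi a_J\le\rho\mathbf 1\big\}.
$$

For any policy, the law of $S_t$ at a uniformly random round is a feasible $\pi$. Hence $\mathrm{DP}\le\mathrm{OPT}\le T$. We prove upper bounds against $\mathrm{OPT}$ and lower bounds against $\mathrm{DP}$, so both hold for either benchmark.

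The resources enter our bounds through
$$
L=\min\big\{\ln(d+1),\ \ln(2+\Delta T/B)\big\},\qquad \Delta=\max_j\|a_j\|_1 .
$$
The letter $C$ denotes a universal constant that may change between occurrences. We have not optimized constants.

### 2.1. Related Work

**Structure of optimal assortments.** Talluri & van Ryzin (2004) showed that optimal MNL assortments are ordered by revenue. Liu & van Ryzin (2008) use the same ordering, with revenues adjusted by resource prices, in the linear program defining $\mathrm{OPT}$. Section 3 restates this structure in the style of fractional programming (Dinkelbach, 1967).

**Learning a single threshold.** Without resources, Chen et al. (2018) find the revenue threshold by trisection, and Peeters & den Boer (2022) find it by stochastic approximation. Busa-Fekete et al. (2015) set a classification threshold from the running value of the F-measure. In these problems the ordering of the items is fixed. In ours it changes with the prices.

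**Bandits with knapsacks.** Badanidiyuru et al. (2018) price the resources by multiplicative weights, count time as a resource, and choose actions by their ratio of reward to cost. We use this framework, but do not estimate the ratios of the actions. The MNL case is studied in the papers of Table 1 and by Miao et al. (2021), with bounds polynomial in $N$.

**Online packing.** When requests are observed before they are accepted or rejected, the optimal competitive ratio is $1-\Theta(\sqrt{\log d/B})$ (Agrawal et al., 2014; Kesselheim et al., 2014; Agrawal & Devanur, 2015). Devanur et al. (2019) observe that knowing the optimal value suffices there, and they estimate it from past requests. That estimate is unavailable in our problem: products that are not offered generate no data, and products with large weights hide the others.

## 3. The Optimal Assortment Revisited

Maximizing an expected payoff over assortments requires knowledge of the weights. Making it nonnegative does not.

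**Proposition 3.1.** For $g:\{0,\dots,N\}\to\mathbb R$, let $S_g=\{j\in[N]:g(j)\ge0\}$. If $\mathbb E_\pi g(J)\ge0$ for some $\pi$, then $\mathbb E_{S_g}g(J)\ge0$.

*Proof.* The sign of $\mathbb E_S g(J)$ is the sign of $g(0)+\sum_{j\in S}v_jg(j)$. This sum is nonnegative for some $S$ in the support of $\pi$, and $S_g$ maximizes it. ∎

We add time as resource $0$, consumed at rate $\rho$ in every round. Thus $\bar a_j=(\rho,a_j)\in[0,1]^{d+1}$ for $j=0,\dots,N$. A probability vector $p$ on $\{0,\dots,d\}$ assigns to outcome $j$ the *cost* $c_p(j)=p\cdot\bar a_j/B$.

**Corollary 3.1 (Threshold rule).** For every $p$ and every target $z\in[0,\mathrm{OPT}]$, the assortment $S=\{j\in[N]:r_j\ge z\,c_p(j)\}$ satisfies
$$
\mathbb E_S\big[r_J-z\,c_p(J)\big]\ge0 .
$$

*Proof.* An optimal $\pi$ has $\mathbb E_\pi r_J=\mathrm{OPT}/T$ and $\mathbb E_\pi c_p(J)\le\rho/B=1/T$. Apply Proposition 3.1 to $g(j)=r_j-z\,c_p(j)$. ∎

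The rule can fail abruptly above $\mathrm{OPT}$. Take one product with revenue $1/2$, no consumption and a very large weight, and put all of $p$ on time. Then $\mathrm{OPT}$ is just below $T/2$, while a target just above $T/2$ produces the empty assortment. A learning algorithm must therefore recover quickly from small overestimates.

## 4. Algorithmic Consequence: Learning the Threshold

Corollary 3.1 leaves two things to choose, the prices and the target. Algorithm 1 updates both after every customer.

### 4.1. Choice of the Prices

Let $U_t=\sum_{s\le t}\bar a_{J_s}$ and $\eta=\sqrt{L/B}$. Set $\kappa=0$ if $L=\ln(d+1)$, and $\kappa=\rho/(\rho+\Delta)$ otherwise. The prices are
$$
p_{t,i}=\big(e^{\eta U_{t-1,i}-\nu_t}-\kappa\big)_+,\qquad i=0,\dots,d, \tag{1}
$$
where $\nu_t$ is the unique number that makes them sum to one. For $\kappa=0$ these are exponential weights. A positive $\kappa$ gives price zero to lightly used resources. It exploits the fact, shown by Kwon & Perchet (2016), that sparse gains allow regret independent of the dimension.

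### 4.2. Choice of the Target

The total cost paid serves as a clock, which is close to $1$ when the first resource runs out. The target is an optimistic version of the revenue earned so far per unit of this clock.

> **Algorithm 1. Threshold policy**
>
> Initialize $U_0=0$, $R_0=0$ and $\tau_0=(4/T)^{3/4}$. For $t=1,2,\dots$:
>
> 1. Compute $p_t$ from (1), and set
> $$y_t=\sqrt{R_{t-1}/\tau_{t-1}}+2\,\tau_{t-1}^{-2/3}. \tag{2}$$
> 2. Offer $S_t=\{j\in[N]:r_j\ge y_t^2\,c_{p_t}(j)\}$ and observe $J_t$.
> 3. Record the reward $w_t=r_{J_t}$ and the cost $c_t=c_{p_t}(J_t)$.
> 4. Set $R_t=R_{t-1}+w_t$, $\ \tau_t=\tau_{t-1}+c_t$ and $U_t=U_{t-1}+\bar a_{J_t}$.
> 5. If $\|U_t\|_\infty>B-1$, set $n=t$ and offer nothing from then on.

The time coordinate forces $n\le T$, and the stopping rule ensures $\|U_n\|_\infty\le B$.

The square root in (2) stabilizes the variance, so the bonus need not depend on the unknown scale of $\mathrm{OPT}$. The bonus is deliberately larger than the noise level $\tau^{-1/2}$ at early times. As in Audibert & Bubeck (2009), extra caution early on avoids a logarithmic factor at the end.

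## 5. Statistical Consequence: The Minimax Regret

**Theorem 5.1.** Under Assumption 1, Algorithm 1 satisfies, for every $N$ and all weights,
$$
\mathrm{OPT}-\mathbb E[\mathrm{Rev}]\ \le\ 8\,\mathrm{OPT}\sqrt{L/B}+C\sqrt{\mathrm{OPT}} .
$$

### 5.1. Key Lemmas

The first lemma says that the algorithm cannot stop before its clock is nearly full. It holds for every sequence of choices.

**Lemma 5.1.** If $\eta\le1/8$, then $1-4\eta\le\sum_{t\le n}c_t\le1$.

The second lemma is the main step. It assumes nothing about the expected reward in rounds where the target is too high.

**Lemma 5.2.** Let $T\ge4$, $Z\in[0,T]$ and $\epsilon\in[0,1/2]$. Let $w_t\in[0,1]$ and $c_t\ge0$ be adapted to a filtration $(\mathcal F_t)$, and let $n\in[T]$ be a stopping time. Define $R_t$, $\tau_t$ and $y_t$ as in Algorithm 1. Suppose that almost surely:

- (a) for every $t\le n$, either $w_t\ge y_t^2c_t$ or $c_t\le1/T$;
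- (b) $\mathbb E[w_t-y_t^2c_t\mid\mathcal F_{t-1}]\ge0$ whenever $t\le n$ and $y_t^2<Z$;
- (c) $1-\epsilon\le\sum_{t\le n}c_t\le1$.

Then $\mathbb E R_n\ge(1-\epsilon)Z-C\sqrt Z$.

The proof considers the last round in which the target is at least $Z$. At that time, $\sqrt{R/\tau}$ is below $\sqrt Z$ by roughly one bonus at most. Afterwards it gains at least $9/8$ of every decrease in the bonus, up to martingale noise. The extra $1/8$ absorbs the noise.

*Proof of Theorem 5.1.* The bound is trivial if $\eta>1/8$ or $T<4$. Otherwise apply Lemma 5.2 with $Z=\mathrm{OPT}$ and $\epsilon=4\eta$. A sale satisfies $w_t\ge y_t^2c_t$ by the definition of $S_t$, and a round without a sale costs at most $\rho/B=1/T$. This gives (a). Corollary 3.1 gives (b), and Lemma 5.1 gives (c). Finally, $\mathrm{Rev}=R_n$. ∎

### 5.2. A Matching Lower Bound

Even a policy that knows the weights can fall short of $\mathrm{OPT}$. To isolate the cost of learning, we compare with $\mathrm{DP}$.

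**Theorem 5.2.** Let $1\le Z\le B\le T/16$ and $N\ge4\log_2(2d)$. For every policy there is an instance with all $v_j\le1$ and $\mathrm{OPT}\le Z$ on which
$$
\mathrm{DP}-\mathbb E[\mathrm{Rev}]\ \ge\ \frac1C\min\Big\{Z,\ \sqrt Z+Z\sqrt{\ln(d+1)/B}\Big\}.
$$

**Corollary 5.1.** Under the conditions of Theorem 5.2, the minimax regret over instances with $\mathrm{OPT}\le Z$, against either benchmark, is
$$
\Theta\Big(\min\Big\{Z,\ \sqrt Z+Z\sqrt{\ln(d+1)/B}\Big\}\Big)
$$
with universal constants. If $B=\rho T$ for a fixed $\rho\le1/16$, the minimax regret over all instances is $\Theta\big(\min\{T,\sqrt{T\ln(d+1)}\}\big)$, with constants depending only on $\rho$.

*Proof.* Combine Theorems 5.1 and 5.2 with the fact that regret is at most $\mathrm{OPT}$. For the second claim, use $\mathrm{OPT}\le T$ in the upper bound and $Z=B$ in the lower bound. ∎

## 6. Explicit Rates for Specific Models

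### 6.1. One Inventory per Product

In the model of Aznag et al. (2021), each product has its own stock of at least $B$ units. Here $d=N$, but $\Delta\le1$, so $L\le\ln(2+T/B)$.

**Corollary 6.1.** With one inventory per product, Algorithm 1 has regret at most
$$
8\,\mathrm{OPT}\sqrt{\ln(2+T/B)/B}+C\sqrt{\mathrm{OPT}} .
$$
For $B=\Theta(T)$ this is $O(\sqrt T)$, uniformly in $N$.

### 6.2. Concave Objectives

A seller may care about a quantity that is not a sum over customers, such as the smallest revenue among $m$ suppliers. Let product $j$ have a known outcome $b_j\in[0,1]^m$, with $b_0=0$. Let $f:\mathbb R^m\to\mathbb R$ be concave, coordinatewise nondecreasing and $1$-Lipschitz for $\|\cdot\|_\infty$, with $f(0)=0$. Define $\mathrm{OPT}_f$ as in Definition 2.1, with objective $Tf(\mathbb E_\pi b_J)$.

**Theorem 6.1.** There is a policy such that, for every $N$ and all weights,
$$
\mathrm{OPT}_f-\mathbb E\Big[Tf\Big(\frac1T\sum_{t\le T}b_{J_t}\Big)\Big]\le8\,\mathrm{OPT}_f\sqrt{L/B}+C\sqrt{T\ln(m+1)} .
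$$

### 6.3. Display Constraints

Suppose that assortments must belong to a known family $\mathcal S$ that is closed under taking subsets, and restrict $\mathrm{OPT}$ accordingly. Dependence on $N$ is now unavoidable. For sets of size at most $K\le N/4$, Chen & Wang (2018) prove regret $\Omega(\min\{T,\sqrt{NT}\})$ even without resources. Our method keeps this dependence separate from the budget term.

**Theorem 6.2.** Suppose all $v_j\le1$, and let $\Lambda=\ln(2NT)$. There is a policy using assortments in $\mathcal S$ with
$$
\mathrm{OPT}-\mathbb E[\mathrm{Rev}]\le8\,\mathrm{OPT}\sqrt{L/B}+C\big(\sqrt{N\Lambda\,\mathrm{OPT}}+N\Lambda^2\big).
$$

## 7. Conclusion

Resource constraints do not make the regret of MNL assortment learning grow with the number of products. It suffices to maintain one price per resource and one revenue target. The resulting rate is optimal up to constants in the regimes of Corollary 5.1, which include the usual linear scaling of budgets. We do not claim optimality when $\mathrm{OPT}$ is much larger than $B$, and we do not know whether the factor $\sqrt{\ln(2+T/B)}$ in Corollary 6.1 is needed.

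## Appendix A. Proof of Lemma 5.1

Define
$$
\varphi(x)=\int_{-\infty}^x(e^u-\kappa)_+\,du,\qquad 
\Phi(U)=\min_\nu\Big\{\nu+\sum_{i=0}^d\varphi(\eta U_i-\nu)\Big\}.
$$
The function $\varphi$ is convex, nonnegative and nondecreasing. At $U=U_{t-1}$ the minimum is attained at $\nu_t$, and $p_{t,i}=\varphi'(\eta U_{t-1,i}-\nu_t)$.

*Upper bound.* Bounding each $\varphi$ from below by its tangent and using $\sum_ip_{t,i}=1$ gives $\Phi(U_t)\ge\Phi(U_{t-1})+\eta Bc_t$. Shifting $\nu$ gives $\Phi(U_n)\le\Phi(0)+\eta\|U_n\|_\infty\le\Phi(0)+\eta B$. Hence $\sum_{t\le n}c_t\le1$.

*Lower bound.* For $h\in[0,1]$,
$$
\varphi(x+h)-\varphi(x)-h\varphi'(x)\le e^x(e^h-1-h)\le h^2\big(\varphi'(x)+\kappa\big).
$$
Keep $\nu=\nu_t$ and apply this with $h=\eta\bar a_{J_t,i}$. The coordinates of $\bar a_{J_t}$ lie in $[0,1]$ and $\kappa\|\bar a_{J_t}\|_1\le\rho$, so
$$
\Phi(U_t)-\Phi(U_{t-1})\le(\eta+\eta^2)Bc_t+\eta^2\rho. \tag{3}
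$$

Next, $\Phi(U)-\Phi(0)\ge\eta\|U\|_\infty-L$ for all $U\ge0$. If $\kappa=0$, this follows from $\Phi(U)=1+\ln\sum_ie^{\eta U_i}$. If $\kappa>0$, the choice $\nu=\ln(1/\kappa)$ gives $\Phi(0)\le\ln(1/\kappa)$. Also $\varphi(x)\ge x-\ln(1+\kappa)$, so $\Phi(U)\ge\eta\|U\|_\infty-\ln(1+\kappa)$. The claim follows because $\ln(1+1/\kappa)=L$.

Sum (3) over $t\le n$, divide by $\eta B$, and use $\|U_n\|_\infty>B-1$:
$$
(1+\eta)\sum_{t\le n}c_t\ge1-\frac1B-\frac L{\eta B}-\eta=1-\frac1B-2\eta .
$$
Since $L\ge\ln2$ and $\eta\le1/8$, we have $1/B=\eta^2/L\le\eta$. Together with $\sum_{t\le n}c_t\le1$, this gives $\sum_{t\le n}c_t\ge1-4\eta$. ∎

## Appendix B. Proof of Lemma 5.2

Write $x_t=\sqrt{R_t/\tau_t}$, $\gamma_t=2\tau_t^{-2/3}$ and $\xi_t=w_t-y_t^2c_t$. Call a round $t\le n$ *low* if $y_t<\sqrt Z$, and *high* otherwise. Round 1 is high, because $y_1=\gamma_0=\sqrt T$.

Within round $t$, we write $x,\tau,\gamma$ for the values at time $t-1$, and $y,w,c,\xi$ for those at time $t$. Thus $y=x+\gamma$. Put $u=c/\tau$.

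By (c) we have $\tau\le2$, so $\tau\gamma^2=4\tau^{-1/3}\ge3$. We also have $\gamma\le\sqrt T$ and $\gamma\le y$. Condition (a) and the convexity of $\tau\mapsto\tau^{-2/3}$ therefore give
$$
c\le\frac1{\gamma^2}\le\frac\tau3,\qquad \gamma-\gamma_t\le\frac23\gamma u. \tag{4}
$$

**Step 1: low rounds.** Here $y^2\le T$, so (a) gives $y^2c\le1$ and $\xi\in[-1,1]$. Let $\delta=w/(\tau(x+y))$. Both $xu$ and $\delta$ are at most $1/(\tau\gamma)$, so $xu+2\delta\le3/(\tau\gamma)\le\gamma$.

For $u\in[0,1/3]$ we have $(1+u)(1-u/2)^2\le1$ and $(1+u)(1-u/2)\le1+u/2$. Hence
$$
(1+u)\big(x(1-u/2)+\delta\big)^2\le x^2+2x\delta+\delta(xu+2\delta)\le x^2+\delta(x+y)=(1+u)x_t^2 .
$$
It follows that
$$
x_t-x\ge\delta-\frac{xu}2=\frac{\xi}{\tau(x+y)}+u\Big(\frac{y^2}{x+y}-\frac x2\Big).
$$
The last bracket equals $\gamma(2y+x)/(2(x+y))$, which is at least $3\gamma/4$ because $y\ge x$. By (4),
$$
x_t-x\ge\frac{\xi}{\tau(x+y)}+\frac98(\gamma-\gamma_t). \tag{5}
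$$

**Step 2: high rounds.** Let $x'=\min\{x,\sqrt Z\}$, so that $x'\ge\sqrt Z-\gamma$. If $w\ge y^2c$, then $x_t\ge x\ge x'$. Otherwise $c\le1/T$, and
$$
x_t\ge x'(1+u)^{-1/2}\ge x'-\frac{x'u}2\ge x'-\frac1{2\tau\sqrt T}\ge x'-\frac1{2\tau\gamma}.
$$
By (4), $\gamma-\gamma_t\le2/(3\tau\gamma)$ and $\tau_t\le4\tau/3$. In both cases, then,
$$
x_t+\gamma_t\ge\sqrt Z-\frac7{6\tau\gamma}=\sqrt Z-\frac7{12}\tau^{-1/3}\ge\sqrt Z-\tau_t^{-1/3}. \tag{6}
$$

**Step 3: the last high round.** In a low round, let $\xi^+$ and $\xi^-$ be the positive and negative parts of $\xi$. Set
$$
\alpha=\frac{\mathbb E[\xi^-\mid\mathcal F_{t-1}]}{\mathbb E[\xi^+\mid\mathcal F_{t-1}]},\qquad 
\xi'=\alpha\xi^+-\xi^-,\qquad \zeta_t=\frac{\xi'}{\tau(x+y)},
$$
with $0/0=0$. By (b), $\alpha\in[0,1]$. So $\xi'\le\xi$, $|\xi'|\le1$, and $\xi'$ has conditional mean zero. Set $\zeta_t=0$ in all other rounds, and let $M_t=\sum_{s\le t}\zeta_s$.

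Let $k\le n$ be the last high round. Applying (6) at $k$ and (5) afterwards gives, on every sample path,
$$
x_n\ge\sqrt Z-\tau_k^{-1/3}+\frac14\tau_k^{-2/3}-\frac98\gamma_n+M_n-M_k .
$$
Now $z-z^2/8\le2$ for all real $z$, and $\frac98\gamma_n\le4$ because $\tau_n\ge1/2$. Therefore
$$
\sqrt Z-x_n\le6+W,\qquad W=\max_{1\le k\le n}\Big(M_k-M_n-\frac18\tau_k^{-2/3}\Big)_+ . \tag{7}
$$

**Step 4: the noise.** We show that $\mathbb EW\le C$. Let $|h|\le1/4$. The inequality $e^z\le1+z+\frac23z^2$, valid for $z\le1/2$, gives
$$
e^h+e^{-h-3h^2}\le2-3h^2+\tfrac23h^2\big(1+(1+3h)^2\big)\le2 .
$$
Consequently
$$
\exp(hz-3h^2z^-)\le1+(e^h-1)z\qquad\text{for }z\in[-1,1]. \tag{8}
$$
Indeed, (8) holds at $z=-1,0,1$, and its left side is convex on each of $[-1,0]$ and $[0,1]$.

For an integer $i\ge0$, define
$$
M^{(i)}_t=\sum_{s\le t}\zeta_s\mathbf 1\{\tau_{s-1}>2^{-i}\},\qquad 
A^{(i)}_t=\sum_{s\le t\wedge n}\frac{c_s}{\tau_{s-1}^2}\mathbf 1\{\tau_{s-1}>2^{-i}\}.
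$$
Let $\theta=\pm2^{-i/2}/2$. In a low round with $\tau>2^{-i}$, the number $h=\theta/(\tau(x+y))$ satisfies $|h|\le|\theta|\tau^{-1/3}/2\le1/4$. Since $(\xi')^-=\xi^-\le y^2c$, it also satisfies $h^2(\xi')^-\le\theta^2c/\tau^2$. By (8), the process $\exp\big(\theta M^{(i)}_t-3\theta^2A^{(i)}_t\big)$ is a supermartingale.

By (4), $c_s/\tau_{s-1}^2\le\frac43(1/\tau_{s-1}-1/\tau_s)$. Thus $A_t^{(i)}\le\frac432^i$ and $3\theta^2A^{(i)}_t\le1$. Let $X_i=\max_t|M_t^{(i)}|$. The maximal inequality for nonnegative supermartingales, applied with both signs of $\theta$, gives
$$
\mathbb P(2X_i\ge z)\le2e\cdot\exp\big(-2^{-i/2}z/4\big).
$$

Each $\tau_k$ lies in $(2^{-i},2^{1-i}]$ for some $i\ge0$. For that $i$, we have $M_k-M_n\le2X_i$ and $\frac18\tau_k^{-2/3}\ge2^{2i/3}/16$. Hence
$$
\mathbb EW\le\sum_{i\ge0}\mathbb E\Big(2X_i-\frac{2^{2i/3}}{16}\Big)_+\le\sum_{i\ge0}8e\,2^{i/2}\exp\big(-2^{i/6}/64\big)\le C .
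$$

**Step 5: conclusion.** By (c), $R_n=\tau_nx_n^2\ge(1-\epsilon)x_n^2$. By (7),
$$
x_n^2\ge Z-2\sqrt Z(\sqrt Z-x_n)\ge Z-2\sqrt Z(6+W).
$$
Taking expectations proves the lemma. ∎

## Appendix C. Proof of Theorem 5.2

Products not mentioned in a construction have weight zero, and resources not mentioned are never consumed.

Consider weights $v,v'$ that are positive on the same products, and an assortment $S$. Put $V=1+v(S)$ and $V'=1+v'(S)$. Since $\ln z\le z-1$, the divergence between the two choice distributions satisfies
$$
\mathrm{KL}=\frac1V\sum_{j\in S}v_j\ln\frac{v_j}{v_j'}+\ln\frac{V'}V\le\sum_j\frac{(v_j-v_j')^2}{v_j'}, \tag{9}
$$
where the sums omit products of weight zero. By the chain rule these bounds add over rounds. If two laws of the history have divergence at most $1/2$, Pinsker's inequality shows that every test between them has average error at least $1/4$.

### C.1. The Term $\sqrt Z$

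Let $z=Z/(2T)\le1/32$ and $\epsilon=1/(4\sqrt Z)$. Take two products that consume nothing, with
$$
r_1=1,\qquad v_1=\frac{z(1\pm\epsilon)}{1-z},\qquad r_2=z,\qquad v_2=1 .
$$
If $1\in S$, then $\mathbb E_Sr_J=z\pm z\epsilon/(1+v(S))$. If $1\notin S$, then $\mathbb E_Sr_J\le z/2$. So $\{1\}$ is optimal under the plus sign and $\{1,2\}$ under the minus sign. Since $v_1\le1/16$, every other subset of $\{1,2\}$ loses at least $z\epsilon/3$ per round. Also $\mathrm{DP}=\mathrm{OPT}\le Z$.

By (9), the divergence over $T$ rounds is at most $6Tz\epsilon^2=3/16$. The regret averaged over the two signs is therefore at least $Tz\epsilon/12=\sqrt Z/96$.

### C.2. The Term $Z\sqrt{\ln(d+1)/B}$

Let $m=\min\{\lfloor\log_2d\rfloor,\lfloor B/900\rfloor\}$, and let $m_0$ be a large universal constant. If $m<m_0$, then $Z\le B$ implies $\min\{Z,Z\sqrt{\ln(d+1)/B}\}\le C\sqrt Z$, and Section C.1 suffices.

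So assume $m\ge m_0$. We construct instances with $\mathrm{OPT}\le2B$ and regret at least $\sqrt{mB}/C$ against $\mathrm{DP}$. Multiplying all revenues by $Z/(2B)$ then gives regret at least $\min\{Z,Z\sqrt{\ln(d+1)/B}\}/C$. Together with Section C.1, this proves the theorem.

The construction uses the hypercube of resources of Agrawal et al. (2014), and rare items of intermediate value as in Kleinberg (2005). The additional work is to show that an informed online policy avoids the loss.

**Construction.** Let $\epsilon=30\sqrt{m/B}\le1$. Index $2^m$ resources by $\omega\in\{0,1\}^m$. For each $(k,b)\in[m]\times\{0,1\}$ there is a *major* product with revenue $1$ and a *minor* product with revenue $1/2$. Both consume one unit of every resource $\omega$ with $\omega_k=b$.

The unknown parameter is $\sigma\in\{0,1\}^m$. Call $(k,b)$ *heavy* if $b=\sigma_k$, and *light* otherwise. Heavy major products have weight $q(1+2\epsilon)$, light major products have weight $q$, and all minor products have weight $q\epsilon$.

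Let $S_\sigma$ consist of all major products and the light minor products. Choose $q>0$ so that $S_\sigma$ consumes resource $\sigma$ at rate exactly $\rho$:
$$
\frac{mq(1+2\epsilon)}{1+mq(2+3\epsilon)}=\rho .
$$
Then $mq(1+2\epsilon)\le\rho/(1-2\rho)\le1/14$, so the total weight of all products is at most $1/7$. Under $S_\sigma$, every resource is consumed at rate at most $\rho$, and the probability of a sale is at most $2\rho$. With $\bar q=q/(1+v(S_\sigma))$, we have
$$
q\epsilon^2T\ge\bar q\epsilon^2T=\frac{B\epsilon^2}{m(1+2\epsilon)}\ge300. \tag{10}
$$

**Loss of a learning policy.** Let $\theta$ solve $\theta=mq(1-\theta)+mq\epsilon(\frac12-\theta)$, so that $0\le\theta\le1/14$. Define
$$
g(j)=r_j-\theta-(1-\theta)a_{j,\sigma},\qquad j=0,\dots,N .
$$
This equals $0$ on heavy major products, $-1/2$ on heavy minor products, $1-\theta$ on light major products, and $\frac12-\theta\ge\frac37$ on light minor products. By the choice of $\theta$, we have $g(0)+\sum_{j\in S_\sigma}v_jg(j)=0$.

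Let $e_\sigma(S)$ count the indices $k$ for which $S$ and $S_\sigma$ disagree on the minor product $(k,1)$. No departure from $S_\sigma$ increases $\sum_{j\in S}v_jg(j)$, and each counted departure lowers it by at least $3q\epsilon/7$. Since $1+v(S)\le8/7$,
$$
\mathbb E_Sg(J)\le-\frac{q\epsilon}3\,e_\sigma(S)\le0 .
$$
It follows that $\mathrm{OPT}=\theta T+(1-\theta)B$, attained by $S_\sigma$, and hence $\mathrm{OPT}\le2B$. Every policy respects the budget of resource $\sigma$, so
$$
\mathrm{OPT}-\mathbb E[\mathrm{Rev}]\ge\frac{q\epsilon}3\sum_{t\le T}\mathbb E\,e_\sigma(S_t).
$$

By (9), flipping $\sigma_k$ creates divergence at most $8q\epsilon^2$ per round. It also flips the correct decision on the minor product $(k,1)$. For uniformly random $\sigma$, therefore, $\mathbb E\,e_\sigma(S_t)\ge m/4$ whenever $t-1\le1/(16q\epsilon^2)$. By (10), at least $1/(16q\epsilon^2)$ such rounds lie within the horizon. Hence some $\sigma$ satisfies
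$$
\mathrm{OPT}-\mathbb E[\mathrm{Rev}]\ge\frac m{192\,\epsilon}. \tag{11}
$$

**Loss of an informed policy.** Draw $T$ independent choices from $S_\sigma$, and let $U_{t,\omega}$ be the consumption of resource $\omega$ in the first $t$ of them. Let $n$ be the first round with $\max_\omega U_{t,\omega}>B-1$, or $T$ if there is none. The informed policy offers $S_\sigma$ up to round $n$ and nothing afterwards.

Put $n'=\max\{n,\lceil T/2\rceil\}$. Wald's identity and the inequality $T-n\le3(T-n')$ give
$$
\mathrm{OPT}-\mathrm{DP}\le2\rho\,\mathbb E(T-n)\le6\rho\,\mathbb E(T-n'). \tag{12}
$$

Let $D_{t,k}$ be the number of light sales minus the number of heavy sales with index $k$ in the first $t$ draws. Then $\max_\omega U_{t,\omega}=U_{t,\sigma}+\sum_k(D_{t,k})_+$. If $n'<T$, this maximum exceeds $B-1$ at time $n'$. So in all cases
$$
\rho(T-n')\le1+|U_{n',\sigma}-\rho n'|+\sum_k(D_{n',k})_+ . \tag{13}
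$$
The martingale $U_{t,\sigma}-\rho t$ has increments of variance at most $\rho$, so $\mathbb E|U_{n',\sigma}-\rho n'|\le\sqrt B$.

The walk $D_{t,k}$ steps up with probability $\bar q(1+\epsilon)$ and down with probability $\bar q(1+2\epsilon)$. Take $h=\frac12\ln\frac{1+2\epsilon}{1+\epsilon}\ge\epsilon/6$. The moment generating function of one step at $h$ equals
$$
1-\bar q\big(\sqrt{1+2\epsilon}-\sqrt{1+\epsilon}\big)^2\le1-\bar q\epsilon^2/10 .
$$
Thus $e^{hD_{t,k}}$ is a supermartingale. Since $n'\ge\lceil T/2\rceil$, optional stopping and (10) give $\mathbb Ee^{hD_{n',k}}\le e^{-15}$. Hence $\mathbb E(D_{n',k})_+\le6e^{-15}/\epsilon$. Substituting into (12) and (13) yields
$$
\mathrm{OPT}-\mathrm{DP}\le12\sqrt B+10^{-4}\,m/\epsilon .
$$

Subtracting this from (11) gives
$$
\mathrm{DP}-\mathbb E[\mathrm{Rev}]\ge\frac m{200\,\epsilon}-12\sqrt B=\frac{\sqrt{mB}}{6000}-12\sqrt B .
$$
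For $m_0$ large enough, this is at least $\sqrt{mB}/12000$. ∎

## Appendix D. Proof of Theorem 6.1

As before, we may assume $\eta\le1/8$ and $T\ge4$. We linearize $f$ as in Agrawal & Devanur (2015). For $\theta$ in $\Theta=\{\theta\ge0:\|\theta\|_1\le1\}$, define
$$
\ell_\theta(b)=\theta\cdot b+\max_{b'\in[0,1]^m}\big(f(b')-\theta\cdot b'\big).
$$
On $[0,1]^m$ we have $0\le\ell_\theta\le2$. We also have $f=\min_{\theta\in\Theta}\ell_\theta$ there, because the supergradients of $f$ lie in $\Theta$.

The losses $\theta\mapsto\ell_\theta(b_{J_t})$ are convex, with subgradients in $[-1,1]^m$, and $\Theta$ is a simplex with $m+1$ vertices. Choose $\theta_t$ by exponentiated gradient with step size $\sqrt{2\ln(m+1)/T}$. Its standard regret bound gives, for every $n\le T$,
$$
\sum_{t\le n}\ell_{\theta_t}(b_{J_t})\le nf\Big(\frac1n\sum_{t\le n}b_{J_t}\Big)+\sqrt{2T\ln(m+1)} . \tag{14}
$$

Run Algorithm 1 with $r_j$ replaced in round $t$ by $\ell_{\theta_t}(b_j)/2$, including for $j=0$. Let $Z=\mathrm{OPT}_f/2$. An optimal $\pi$ satisfies $\mathbb E_\pi\ell_{\theta_t}(b_J)/2\ge Z/T$ and $\mathbb E_\pi c_{p_t}(J)\le1/T$. Proposition 3.1 therefore gives condition (b) of Lemma 5.2. Conditions (a) and (c) hold as in Theorem 5.1. Hence
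$$
\mathbb E\sum_{t\le n}\ell_{\theta_t}(b_{J_t})\ge(1-4\eta)\,\mathrm{OPT}_f-C\sqrt T .
$$
Concavity and $f(0)=0$ imply $nf(b/n)\le Tf(b/T)$, and nothing is sold after round $n$. Combining these facts with (14) proves the theorem. ∎

## Appendix E. Proof of Theorem 6.2

Again assume $\eta\le1/8$ and $T\ge4$.

**Confidence sets.** We use the geometric estimates of Agrawal et al. (2019), in the round-by-round form of Saha & Gaillard (2024). Consider the rounds with $j\in S_t$ and $J_t\in\{0,j\}$. Their outcomes form an initial segment of an i.i.d. sequence in which $j$ has probability $v_j/(1+v_j)$. The numbers of $j$'s preceding successive $0$'s are thus i.i.d. geometric with mean $v_j$.

Their log moment generating function is $-\ln(1-v_j(e^h-1))\le v_jh+3v_jh^2$ for $|h|\le1/4$. Let $\hat v_{j,k}$ be the mean of the first $k$ of them. By Chernoff's bound and a union bound, there is a universal $C_1$ such that, with probability at least $1-1/T$,
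$$
|\hat v_{j,k}-v_j|\le C_1\big(\sqrt{v_j\Lambda/k}+\Lambda/k\big)\quad\text{for all }j\text{ and }k\le T. \tag{15}
$$

Let $I_j$ be the set of values in $[0,1]$ that satisfy (15) in place of $v_j$, for the current count $k$. Take $I_j=[0,1]$ if $k=0$ or this set is empty. Write $\overline v_j=\max I_j$ and $\underline v_j=\min I_j$.

For the analysis, replace $I_j$ by $\{v_j\}$ whenever $v_j$ violates (15). This changes the run with probability at most $1/T$, and so changes the expected revenue by at most $1$. In the modified run, $v_j\in I_j$ always. Applying $\sqrt z\le\sqrt{v_j}+\sqrt{|z-v_j|}$ to $z\in I_j$ then gives
$$
\overline v_j-\underline v_j\le C\big(\sqrt{v_j\Lambda/k}+\Lambda/k\big)\qquad\text{for }k\ge1. \tag{16}
$$

**Policy.** Let $g(j)=r_j-y_t^2c_{p_t}(j)$. Modify Algorithm 1 in two places. First, offer a set $S_t\in\mathcal S$ with $S_t\subseteq S_g$ that maximizes $\sum_{j\in S_t}\overline v_jg(j)$. Second, when $J_t=0$, record the fictitious reward $w_t=\beta_t$, where
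$$
\beta_t=\min\Big\{1,\ \sum_{j\in S_t}(\overline v_j-\underline v_j)\,r_j\Big\}.
$$

**Analysis.** Conditions (a) and (c) of Lemma 5.2 hold as before. For (b), suppose $y_t^2<\mathrm{OPT}$. We must show that
$$
\beta_t+g(0)+\sum_{j\in S_t}v_jg(j)\ge0 .
$$
If $\beta_t=1$, this follows from $g(0)\ge-1$. Otherwise, the proof of Corollary 3.1 and the closure of $\mathcal S$ under subsets give $g(0)+\sum_{j\in S_t}\overline v_jg(j)\ge0$. The claim then follows from $0\le g(j)\le r_j$ on $S_t$. Lemma 5.2 now yields
$$
\mathbb E[\mathrm{Rev}]+\mathbb E\sum_{t\le n}\beta_t\mathbf 1\{J_t=0\}\ge(1-4\eta)\,\mathrm{OPT}-C\sqrt{\mathrm{OPT}} .
$$

Let $k_j$ be the total number of rounds with $j\in S_t$ and $J_t=0$. By (16), the fictitious rewards sum to at most $C\sum_jr_j\big(\sqrt{\Lambda v_jk_j}+\Lambda^2\big)$. By Assumption 1, $v_j\,\mathbb Ek_j$ is the expected number of sales of $j$. Using $r_j^2\le r_j$, the Cauchy–Schwarz and Jensen inequalities bound the expected fictitious reward by
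$$
C\big(\sqrt{N\Lambda\,\mathbb E[\mathrm{Rev}]}+N\Lambda^2\big).
$$
Since $\mathbb E[\mathrm{Rev}]\le\mathrm{OPT}$, the theorem follows. ∎
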